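# Differentially Private Finite Population Estimation with Confidential Weights at Public-Weight Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A differentially private release of a survey-weighted mean has to protect the weights as well as the responses. This is usually done by scaling the noise to a public bound on the weights. We ask how much accuracy is necessarily lost by keeping the weights confidential. When the population size is public, the answer is a constant factor. We give a two-step mechanism that needs no weight bound and no description of the design. For every design with nonpositively correlated inclusion indicators, its worst-case error is within an absolute constant of that of the best mechanism that knows the design and may publish the weights. We also obtain confidence intervals with finite-sample coverage and optimal length up to constants. The key step is to choose a weight cap privately from the number of population units that the capped weights fail to represent. No constant factor is possible if the population size is known only approximately, or if the mechanism must be unbiased.

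**Keywords:** confidentiality; minimax estimation; sampling design; weight trimming

## 1 Introduction

Survey weights can reveal the characteristics that determined a respondent's chance of selection. A data steward who applies differential privacy (DP) [DMNS06] to a survey therefore has reason to protect them. Seeman, Si and Reiter [SSR24] formalize this setting. Each record is a confidential pair consisting of a response and a weight, while the population size $N$ and a weight bound $U_W$ are public. They shrink the weights linearly toward a constant, choose the amount of shrinkage with the exponential mechanism, and add Gaussian noise.

Their model raises a question that does not appear to have been studied: *what does the confidentiality of the weights cost?* Consider two stewards. The first sees only the sampled pairs and must protect both entries. The second knows the whole design, may publish who was sampled and with what weight, and protects only the responses.

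There are good reasons to expect a growing gap between them. The second steward can trim the weights at the best level for free. The first must find that level privately, and private selection of a clipping level carries logarithmic penalties in general [DY23]. Intervals look harder still, because a private output cannot rule out one respondent with an enormous weight.

We show that a public $N$ removes both obstacles. If the weights are capped at $c$, the *deficit*
$$B(c)=N-\sum_{i\in\mathcal S}\min(w_i,c)$$
estimates how many population units are left unrepresented, and so controls the trimming bias. Its sensitivity is only $c$, however large the trimmed weights were. Moreover, a positive value of $B(c)/c$ at least doubles when $c$ is halved. Poor caps therefore become geometrically easier to reject, and no union bound over scales is needed.

### 1.1 Contributions

We work with $\rho$-zero-concentrated DP ($\rho$-zCDP), $0<\rho\le1$, and responses in $[0,1]$.

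1. In Section 3.1, we attach a rate to each design. Let $h$ be the size of the largest subpopulation whose expected sample size is at most $\rho^{-1/2}$. With the population weights in decreasing order, the rate is
$$r=\frac1N\Big(h^2+\sum_{i>h}(w_i-1)\Big)^{1/2}.$$
Even with public weights, every mechanism has worst-case root mean squared error (RMSE) at least $r/7$.

2. In Section 3.2, we give one mechanism that protects the weights and has RMSE at most $13r$ for every design with $\pi_{ij}\le\pi_i\pi_j$. Its only inputs are the sample, $N$ and $\rho$. For arbitrary designs, including clustered ones, it is within a constant factor of the best fixed cap.

3. In Section 3.3, we construct a private interval with finite-sample coverage and expected length of order $r$ for every design with $\pi_{ij}\le\pi_i\pi_j$. This order cannot be improved with public weights.

4. In Section 3.4, we show where the equivalence ends. If $N$ is known only to within $t$ units, the loss grows without bound in $t$. If mechanism bias is forbidden, we determine the optimal error sample by sample. At equal weights it has order $1/(n\rho)$, compared with $1/(n\sqrt\rho)$ for public weights.

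### 1.2 Related Literature

The difficulties that weights create for DP are reviewed in [DB24], and [DD26] discusses trimming as a way to lower sensitivity. Private intervals for stratified sampling with a public design are developed in [LBG+23]. We know of no earlier comparison with the best public-weight mechanism, design by design.

The closest technical work concerns private clipping. Amin et al. [AKMV19] identify the best clipping level for a scalar sum as an upper order statistic. Guarantees for finding such a level privately lose logarithmic factors [HLY21, DKSS23]. For pure DP, Dong and Yi [DY23] reduce the loss to an iterated logarithm of the range and prove that this is unavoidable in their setting. The recent rule of Joseph and Kulesza [JK26] performs well empirically but is not proved to be near-optimal. These methods do not assume a known total. We use the total to remove the loss, and we also obtain honest intervals.

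Without privacy, a truncation-type estimator is minimax up to constants for bandit evaluation with a known logging policy [MZJW22]. Aronow and Lopatto [AL26] study minimax design-unbiased estimation, with the same centering at the midpoint that we use.

Several ingredients are borrowed. Bounding clipping bias by the missing weight is due to Bottou et al. [B+13]. What is new here is its use as a low-sensitivity score. The rescaling in Lemma 2 resembles the analysis of the exponential mechanism for convex losses [BST14]. Our intervals use a version of logarithmic smoothing [SAAC24]. Ming et al. [MRS+26] prove a sharp inequality, uniform in a similar tuning parameter, for independent or co-valid e-values. Lemma 3 is much cruder, but needs only pairwise correlations. Section 3.4 uses a constrained-risk argument [BL96] and smooth sensitivity [NRS07]. The cost of unbiasedness for unweighted means is studied in [KMR+23].

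## 2 Background

### 2.1 Finite Population Estimation

The population has responses $\boldsymbol y\in[0,1]^N$ and mean $\theta=\sum_iy_i/N$. A design $p$ is the law of a random sample $\mathcal S\subset\{1,\dots,N\}$ and does not depend on $\boldsymbol y$. Write $I_i$ for the inclusion indicators, $\pi_i=\mathbb E I_i>0$, $\pi_{ij}=\mathbb E I_iI_j$, and $w_i=1/\pi_i$.

The data are the $n$ pairs $X=\{(y_i,w_i):i\in\mathcal S\}$. The Horvitz–Thompson estimator is $\hat\theta=\sum_{i\in\mathcal S}w_iy_i/N$. We assume no upper bound on the weights.

We call a design *negatively correlated* if $\pi_{ij}\le\pi_i\pi_j$ for all $i\ne j$. Poisson, stratified simple random, rejective and Sampford sampling are examples. For such designs,
$$\operatorname{Var}\sum_ia_iI_i\le\sum_ia_i^2\pi_i(1-\pi_i)\qquad\text{whenever all }a_i\ge0.\tag{1}$$
We call a sample *normalized* if its weights sum to $N$. Stratified simple random samples are always normalized.

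### 2.2 Privacy Definitions and Methods

**Definition 1 (Confidential weights).** Two finite multisets of records in $[0,1]\times[1,\infty)$ are adjacent if they differ by replacing, adding or removing one record. A mechanism $M$ satisfies $\rho$-zCDP if $d_\gamma(M(X)\,\|\,M(X'))\le\gamma\rho$ for all adjacent $X,X'$ and all $\gamma>1$, where $d_\gamma$ is Rényi divergence.

Replacement is the adjacency of [SSR24], and our lower bounds use only replacements. In privacy proofs we treat an absent record as one of weight $0$.

**Definition 2 (Oracle mechanism).** An oracle mechanism may depend arbitrarily on $p$ and $\mathcal S$. For each fixed $\mathcal S$, it must satisfy $\rho$-zCDP with respect to changing one response.

Let $\|\cdot\|$ denote the $L^2$ norm. Define
$$R(M,p)=\sup_{\boldsymbol y}\|M-\theta\|,\qquad R^*(p)=\inf_{\text{oracle }M}R(M,p),$$
where the norm covers both sampling and mechanism randomness. Throughout, $k=\rho^{-1/2}\ge1$, and $C$ denotes an absolute constant that may change between occurrences.

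We use three standard facts.

* **(P1)** Adding Gaussian noise of variance $\Delta^2/(2\rho)$ to each coordinate of a statistic with Euclidean sensitivity $\Delta$ gives $\rho$-zCDP. Budgets add under adaptive composition [BS16].
* **(P2)** For data sets $m$ steps apart, $d_\gamma\le\gamma m^2\rho$ [BS16]. Hence the Kullback–Leibler divergence is at most $m^2\rho$, and the total variation distance is at most $m\sqrt{\rho/2}$.
* **(P3)** If, for each adjacent pair, the log-likelihood ratio of the outputs lies in an interval of length $\epsilon$, then the mechanism satisfies $(\epsilon^2/8)$-zCDP [CR21].

## 3 DP Estimation with Confidential Weights

### 3.1 The Trade-off with Public Weights

Label the population so that $\pi_1\le\dots\le\pi_N$, and set
$$h=\max\Big\{m\le N:\sum_{i\le m}\pi_i\le k\Big\},\qquad v=\sum_{i>h}(w_i-1),\qquad r=\frac{\sqrt{h^2+v}}N.$$
Note that $h\ge1$. The first $h$ units supply too few respondents for a private output to reveal much about them. The quantity $v$ measures the sampling variance of the rest. If $h<N$, then $(h+1)\pi_{h+1}>k$, so
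$$w_i\le 2h/k\qquad\text{for all }i>h.\tag{2}$$

For a realized sample, let $W$ be the sum of its $\min(\lceil k\rceil,n)$ largest weights.

**Lemma 1.**

(a) For every design, $N^2R^*(p)^2\ge\max\{h^2/14,\ v/32\}$. In particular, $R^*(p)\ge r/7$.

(b) Fix the sampled weights. Every mechanism that satisfies $\rho$-zCDP in the responses has $\sup_{\boldsymbol y}\|M-\hat\theta\|\ge W/(8N)$.

The proof is in Appendix A.1.

### 3.2 DP Algorithm for Choosing a Weight Cap

A *regularizer* is a function $G_c(w)\in[0,c]$, defined for $c>0$, that is nondecreasing in $w$, is continuous and nondecreasing in $c$, and has $G_c(0)=0$. Given a regularizer, put
$$T(c)=\sum_{i\in\mathcal S}G_c(w_i)y_i,\qquad B(c)=N-\sum_{i\in\mathcal S}G_c(w_i),\qquad B_+=\max(B,0).$$
For $K>0$, we draw the cap by an exponential mechanism [MT07] with density
$$f_K(c)\propto c^{-4}\exp\Big(-\frac{B_+(c)}{Kc}\Big),\qquad c>0.\tag{3}$$
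This is integrable because $B(c)\to N$ as $c\to0$.

**Lemma 2.** A draw $\hat c\sim f_K$ satisfies $1/(8K^2)$-zCDP. For every data set, with $H=\min_{c>0}\max\{Kc,B(c)\}$,
$$\|K\hat c\|\le\tfrac52H,\qquad\|B_+(\hat c)\|\le4H.$$

*Proof.* Increasing one weight changes $B_+(c)/(Kc)$ by an amount in $[-1/K,0]$ for every $c$. Privacy follows from (P3).

Since $B$ is continuous and nonincreasing, there is a unique $c_*$ with $B(c_*)=Kc_*$, and this common value is $H$. The variable $\tau=c_*/\hat c$ has density proportional to $t^2e^{-g(t)}$, where
$$g(t)=t\,B_+(c_*/t)/H.$$
The ratio $g(t)/t$ is nondecreasing and equals $1$ at $t=1$. Thus $0\le g(t)\le t$ on $(0,1]$, and
$$\mathbb E\tau^{-2}\le\mathbb E[\tau^{-2}\mid\tau\le1]\le\Big(\int_0^1t^2e^{-t}dt\Big)^{-1}=\frac1{2-5/e}<\frac{25}4.$$
As $K\hat c=H/\tau$, this proves the first bound.

Next, $g(3t/5)\le3g(t)/5$, so a change of variable gives
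$$\mathbb Ee^{2g(\tau)/5}=\frac{\int t^2e^{-3g(t)/5}dt}{\int t^2e^{-g(t)}dt}\le\frac{\int t^2e^{-g(3t/5)}dt}{\int t^2e^{-g(t)}dt}=\Big(\frac53\Big)^3.$$
We have $B_+(\hat c)/H=g(\tau)/\tau\le\max\{1,g(\tau)\}$. Also $\max(1,u)^2\le25e^{-2}e^{2u/5}$ for $u\ge0$. The second bound follows because $25e^{-2}(5/3)^3<16$. ∎

For point estimation we take $G_c(w)=\min(w,c)$. If the capped weights total more than $N$, we lower the cap until they total $N$. If they total less, we give the unrepresented units the response $1/2$. Formally, let $\tilde c$ be the largest number in $(0,c]$ with $B(\tilde c)\ge0$. Then $B(\tilde c)=B_+(c)$, and we define
$$F(c)=T(\tilde c)+\tfrac12B_+(c).$$
The value $\tilde c$ is never released.

> **Algorithm 1: DP population mean with confidential weights**
>
> **Require:** $X$, $N$, $\rho$.
>
> 1. Sample $\hat c$ from (3), with $K=k$ and $G_c(w)=\min(w,c)$.
> 2. Sample a centered Gaussian $Z$ with variance $4k^2\hat c^2/7$.
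>
> **Return** $\hat c$ and $\tilde\theta=(F(\hat c)+Z)/N$.

In the variable $1/c$, the exponent in (3) is piecewise linear with $O(n)$ pieces. The first step is therefore easy to carry out after sorting the weights.

**Theorem 1.** Algorithm 1 satisfies $\rho$-zCDP.

*Proof.* Step 1 costs $\rho/8$ by Lemma 2. By (P1), step 2 costs $7\rho/8$ provided that $F(c)$ has sensitivity at most $c$.

Let $X'$ replace $(y,w)$ by $(y',w')$, where without loss of generality $w'\ge w$. Then $B'\le B$, so $\tilde c'\le\tilde c$ and $B'_+(c)\le B_+(c)$. Let $a,a'\in[0,c]$ be the final capped weights of the changed record.

In each data set, the final weights and the leftover mass $B_+(c)$ sum to $N$. None of the other masses increases, so together they decrease by exactly $a'-a\ge0$. Each multiplies a number in $[0,1]$. Hence
$$F'(c)-F(c)=a'y'-ay-\delta\quad\text{for some }\delta\in[0,a'-a].$$
This lies in $[-a',a']\subset[-c,c]$. ∎

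To state the main result, let $\mathcal E(c)=\sup_{\boldsymbol y}\|T(c)-N\theta\|$. This is the worst-case error, including bias, of the nonprivate total with a fixed cap $c$.

**Theorem 2.** The output of Algorithm 1 has the following properties.

(a) For every design,
$$R(\tilde\theta,p)\le\frac{4.2}N\inf_{c>0}\Big(\mathcal E(c)^2+\frac{c^2}\rho\Big)^{1/2}.$$

(b) For every negatively correlated design, $R(\tilde\theta,p)\le13r$ and
$$R(\tilde\theta,p)\le53\,R^*(p).$$

(c) For every fixed normalized sample, $\|\tilde\theta-\hat\theta\|\le3W/N$.

*Proof.* The function $T$ is nondecreasing, and $T(c)+B(c)=N-\sum_{\mathcal S}G_c(w_i)(1-y_i)$ is nonincreasing. The number $F(c)$ is the midpoint of
$$\mathcal J(c)=[T(\tilde c),\,T(\tilde c)+B(\tilde c)],$$
an interval of length $B_+(c)$. We claim that, for all caps $b,c$ and every real $u$,
$$|F(c)-u|\le\tfrac12B_+(c)+\xi,\qquad\xi=\max\{|T(b)-u|,\ |T(b)+B(b)-u|\}.\tag{4}$$
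If $b\le\tilde c$, then $\mathcal J(c)\subset[T(b),T(b)+B(b)]$, and (4) follows. If $b>\tilde c$, monotonicity gives
$$T(b)+B(b)-\tfrac12B_+(c)\le F(c)\le T(b)+\tfrac12B_+(c),$$
and (4) follows again.

Apply (4) with $c=\hat c$. The noise $Z$ is conditionally centered, so Lemma 2 yields
$$\|N\tilde\theta-u\|^2\le(\|\xi\|+2\|H\|)^2+\tfrac{25}7\|H\|^2\le(\|\xi\|+2.76\|H\|)^2.\tag{5}$$

(a) Take $u=N\theta$. The two terms in $\xi$ are the absolute errors of the capped total for the populations $\boldsymbol y$ and $\boldsymbol 1-\boldsymbol y$. Hence $\|\xi\|^2\le2\mathcal E(b)^2$. Likewise, $|B(b)|$ is the error for the population $\boldsymbol 1$, so $\|H\|^2\le k^2b^2+\mathcal E(b)^2$. Now use $\sqrt2+2.76<4.2$.

(b) Take $b=2h/k$. By (2), only the first $h$ units can be trimmed, so the bias of $T(b)$ is at most $h$ in absolute value. By (1), its variance is at most $b^2k+v\le4h^2+v$. Part (a) gives
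$$N\,R(\tilde\theta,p)\le4.2\sqrt{9h^2+v}.$$
This is at most $13Nr$. By Lemma 1, it is also at most $4.2\sqrt{158}\,NR^*(p)\le53NR^*(p)$.

(c) Hold the sample fixed, and take $u=N\hat\theta$ and $b=\max_{\mathcal S}w_i$. Then $\xi=0$. Only weights counted in $W$ can exceed $W/k$, so
$$B(W/k)=\sum_{\mathcal S}(w_i-W/k)_+\le W.$$
Thus $H\le W$, and (5) applies. ∎

Part (c) concerns the loss studied in [SSR24], and it matches Lemma 1(b) for every normalized weight vector. It also shows that, under stratified sampling, $\tilde\theta$ and $\hat\theta$ are asymptotically equivalent whenever $W/N$ is negligible relative to the standard error.

### 3.3 Accounting for Sampling Error and Trimming Bias

An interval must cover the trimming bias and remain valid although the cap depends on the sample. We achieve both by regularizing slightly more, so that the deficit absorbs the sampling variance as well. Define
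$$\psi_w(x)=\log\{1+w(e^x-1)\},\qquad x\ge0.$$
For $w\ge1$ we have $1\le\psi_w'\le w=\psi_w'(0)$ and $\psi_w''=-\psi_w'(\psi_w'-1)$. Hence $\psi_w$ is concave, $\psi_w(x)/x$ is nonincreasing, and
$$w-\tfrac12xw(w-1)\le\psi_w(x)/x\le w.\tag{6}$$

**Lemma 3.** Let $\Psi(x)=\sum_{i=1}^Ny_i\{I_i\psi_{w_i}(x)-x\}$. For every negatively correlated design and every $L>0$,
$$\mathbb P\{\Psi(x)\ge L\text{ for some }x\in(0,1]\}\le e^2/L.$$

The proof is in Appendix A.2. Below, $z$ is the upper $\alpha/4$ quantile of the standard normal law.

> **Algorithm 2: DP confidence interval with confidential weights**
>
> **Require:** $X$, $N$, $\rho$, $\alpha$.
>
> 1. Set $L=30/\alpha$, $K=\max(k,L)$, $x_c=L/(Kc)$, and $G_c(w)=\min\{c,\psi_w(x_c)/x_c\}$.
> 2. Sample $\hat c$ from (3) with this regularizer.
> 3. Set $\sigma=\sqrt{8/7}\,k\hat c$ and $\mu=K\hat c+z\sigma$. Sample independent centered Gaussians $Z_1,Z_2$ with variance $\sigma^2$.
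>
> **Return** $\mathcal I=N^{-1}\,[\,T(\hat c)+Z_1-\mu,\ \ T(\hat c)+B(\hat c)+Z_2+\mu\,]$, taken to be empty if the endpoints cross.

**Theorem 3.** Let $0<\alpha\le0.1$. Algorithm 2 satisfies $\rho$-zCDP. For every negatively correlated design, the following hold.

(a) For every $\boldsymbol y$, $\mathbb P(\theta\in\mathcal I)\ge1-\alpha$ and $\mathbb E|\mathcal I|\le C_\alpha r$, where $C_\alpha$ depends only on $\alpha$.

(b) Any oracle interval with coverage at least $1-\alpha$ for all $\boldsymbol y$ has expected length at least $r/C$ for some $\boldsymbol y$, and at least $h/(25N)$ for every $\boldsymbol y$.

*Proof.* Step 2 costs at most $\rho/8$. Each of $T(c)$ and $T(c)+B(c)$ has sensitivity at most $c$, so releasing both costs $7\rho/8$.

If the lower endpoint exceeds $\theta$, then either $Z_1>z\sigma$ or $T(\hat c)-N\theta>K\hat c$. The second event forces $\hat c>1$, since otherwise $T(\hat c)\le\sum_{\mathcal S}y_i\le N\theta$. It therefore implies $x_{\hat c}\le1$ and
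$$\Psi(x_{\hat c})\ge x_{\hat c}\{T(\hat c)-N\theta\}>L.$$
By Lemma 3, the lower endpoint fails with probability at most $\alpha/4+e^2/L\le\alpha/2$. The same argument for $\boldsymbol 1-\boldsymbol y$ handles the upper endpoint.

For the length, $N|\mathcal I|\le B_+(\hat c)+|Z_1|+|Z_2|+2\mu$. Lemma 2 then gives $N\,\mathbb E|\mathcal I|\le C(1+z)\,\mathbb EH$. Take $c=2Nr/k$, so that $Kc\le2LNr$ and $x_c\le L/(2Nr)$. By (1), (2) and (6),
$$0\le\mathbb EB(c)\le h+\tfrac12x_cv\le(1+L)Nr,\qquad\operatorname{Var}B(c)\le c^2k+v\le5N^2r^2.$$
Hence $\mathbb EH\le Kc+\mathbb E|B(c)|\le CLNr$. This proves (a). Part (b) is proved in Appendix A.3. ∎

The last assertion of (b) holds even when the responses are unrelated to the weights. A small discrepancy between the weighted and unweighted means can help a point estimate, as in [SSR24]. It cannot remove the term $h/N$ from a valid interval.

### 3.4 When Confidential Weights Are Costly

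The first limitation is that an approximate population size does not suffice.

**Theorem 4.** Let $m\ge t\ge C$ be integers, and let $t^{-1/2}\le\rho\le1$. Consider $\rho$-zCDP mechanisms with confidential weights that are told only that $N\in[m,m+t]$.

(a) For each such estimator $M$, there is a stratified design $p$ with $N$ in this range for which
$$R(M,p)\ge C^{-1}\min\{(\log t)^{1/2},\ (\rho^{-1}\log t)^{1/4}\}\,R^*(p).$$

(b) Any such interval with 90% coverage for all these designs and all responses has expected length at least $t/(25m)$ at the census of $m$ zero responses. For that census, $r\le k/m$.

The second limitation is that some bias is needed. Call $M$ *mechanism-unbiased* if $\mathbb EM(X)=\hat\theta(X)$ for every normalized sample $X$. With public weights, the Gaussian mechanism is unbiased with RMSE $\max_{\mathcal S}w_i/(N\sqrt{2\rho})$. With confidential weights, the largest weight is replaced by $W$.

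**Theorem 5.** There is a mechanism-unbiased $\rho$-zCDP estimator with
$$\|M-\hat\theta\|\le\frac{30\,W}{N\sqrt\rho}$$
on every normalized sample. Conversely, every mechanism-unbiased $\rho$-zCDP estimator has $\|M-\hat\theta\|\ge W/(CN\sqrt\rho)$ on every normalized sample whose weights are all at least $2$.

The proofs are in Appendices A.4 and A.5.

## 4 Analytic Examples

### 4.1 Comparison with Linear Shrinkage

The estimator of [SSR24] with shrinkage $\lambda\in[0,1]$ has mean squared error
$$\ell(\lambda)=\frac{\{(1-\lambda)U_W+\lambda N/n\}^2}{2\rho N^2}+\lambda^2(\hat\theta_0-\hat\theta)^2$$
about $\hat\theta$, where $\hat\theta_0$ is the unweighted mean.

Let $k$ be an integer. Take $k^2$ records $(0,1)$, $k^2$ records $(1,3)$, and one record $(1,3k)$, with $N=4k^2+3k$. Then $\hat\theta\ge3/4$, $\hat\theta_0\le2/3$, and any valid bound has $U_W\ge3k$.

The first term of $\ell$ is at least $24^{-2}$ when $\lambda\le1/2$, and the second is at least $24^{-2}$ when $\lambda\ge1/2$. Thus even the best $\lambda$ has RMSE at least $1/24$. Since $W\le6k$, Algorithm 1 has RMSE at most $5/k$.

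### 4.2 Designs with Very Large Weights

Fix $0<\beta<1$. Consider Poisson sampling with $\pi_i=(\nu/N)(i/N)^\beta$, where $k\le\nu\le N/2$. The expected sample size has order $\nu$. Summing the powers gives $h/N\asymp(k/\nu)^{1/(1+\beta)}$ and
$$r\asymp\nu^{-1/2}+(\nu\sqrt\rho)^{-1/(1+\beta)},$$
with constants depending on $\beta$. Both algorithms attain this rate without knowing $\beta$.

In contrast, any bound valid for the whole population has $U_W\ge N^{1+\beta}/\nu$. Noise scaled to that bound diverges as $N$ grows with $\nu$ fixed.

## 5 Discussion

Publishing the population size makes a public weight bound unnecessary, up to constants. Lemma 2, Theorem 1 and Theorem 2(c) do not use that the weights are inverse probabilities. They apply to any bounded weighted average with confidential weights and a public total.

The results have limits. The constants are not optimized, and those of Algorithm 2 are too conservative for routine use. When a tight public bound exists and the weights are nearly equal, the plain Gaussian mechanism can be better by a constant factor. Our optimality for point estimation holds for each design, but in the worst case over responses. For clustered designs we compete only with fixed caps.

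As in [SSR24], changing one record leaves the other weights unchanged, and we claim no amplification from sampling. Weights that are recomputed from the sample require a separate privacy analysis.

## References

[AKMV19] K. Amin, A. Kulesza, A. Muñoz Medina, S. Vassilvitskii. Bounding user contributions: A bias-variance trade-off in differential privacy. ICML, 2019.

[AL26] P. M. Aronow, P. Lopatto. Minimax unbiased estimation for finite populations with bounded outcomes. arXiv:2605.20572.

[B+13] L. Bottou et al. Counterfactual reasoning and learning systems: The example of computational advertising. JMLR 14, 2013.

[BL96] L. D. Brown, M. G. Low. A constrained risk inequality with applications to nonparametric functional estimation. Ann. Statist. 24, 1996.

[BS16] M. Bun, T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. TCC, 2016.

[BST14] R. Bassily, A. Smith, A. Thakurta. Private empirical risk minimization: Efficient algorithms and tight error bounds. FOCS, 2014.

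[CR21] M. Cesar, R. Rogers. Bounding, concentrating, and truncating: Unifying privacy loss composition for data analytics. ALT, 2021.

[DB24] J. Drechsler, J. Bailie. The complexities of differential privacy for survey data. arXiv:2408.07006.

[DD26] S. Das, J. Drechsler. Differential privacy guarantees in small area estimation. arXiv:2609.09516.

[DKSS23] T. Dick, A. Kulesza, Z. Sun, A. T. Suresh. Subset-based instance optimality in private estimation. ICML, 2023.

[DMNS06] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.

[DY23] W. Dong, K. Yi. Universal private estimators. PODS, 2023.

[HLY21] Z. Huang, Y. Liang, K. Yi. Instance-optimal mean estimation under differential privacy. NeurIPS, 2021.

[JK26] M. Joseph, A. Kulesza. Privately clipping heavy-tailed data. arXiv:2610.36281.

[KMR+23] G. Kamath, A. Mouzakis, M. Regehr, V. Singhal, T. Steinke, J. Ullman. A bias-variance-privacy trilemma for statistical estimation. arXiv:2301.13334.

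[LBG+23] S. Lin, M. Bun, M. Gaboardi, E. D. Kolaczyk, A. Smith. Differentially private confidence intervals for proportions under stratified random sampling. arXiv:2301.08324.

[MRS+26] J. Ming, A. Ramdas, Y. Shen, R. Wang, I. Waudby-Smith. Combining e-values using demi-supermartingales. arXiv:2603.10329.

[MT07] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS, 2007.

[MZJW22] C. Ma, B. Zhu, J. Jiao, M. J. Wainwright. Minimax off-policy evaluation for multi-armed bandits. IEEE Trans. Inform. Theory 68, 2022.

[NRS07] K. Nissim, S. Raskhodnikova, A. Smith. Smooth sensitivity and sampling in private data analysis. STOC, 2007.

[SAAC24] O. Sakhi, I. Aouali, P. Alquier, N. Chopin. Logarithmic smoothing for pessimistic off-policy evaluation, selection and learning. NeurIPS, 2024.

[SSR24] J. Seeman, Y. Si, J. P. Reiter. Differentially private finite population estimation via survey weight regularization. arXiv:2411.04236.

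## Appendix A: Proofs

### A.1 Proof of Lemma 1

*The privacy term.* Suppose two populations differ only on the first $h$ units. Apply (P2) given $\mathcal S$ and then average. The total variation distance between the output laws is at most
$$\sqrt{\rho/2}\sum_{i\le h}\pi_i\le2^{-1/2}.\tag{7}$$
If the two targets differ by $\Delta$, the two squared errors of any output sum to at least $\Delta^2/2$. Integrating against the minimum of the two laws shows that one mean squared error is at least
$$(1-2^{-1/2})\Delta^2/4\ge\Delta^2/14.$$
Switching the first $h$ responses from $0$ to $1$ gives $\Delta=h/N$.

For (b), switch the responses of the $\min(\lfloor k\rfloor,n)$ heaviest sampled records. The same bound applies with $\Delta\ge W/(2N)$.

*The sampling term.* Going through the units with $\pi_i\le1/2$ in order, form maximal consecutive blocks with total inclusion probability at most $1/2$. Since the $\pi_i$ are nondecreasing and $k\ge1$, the block sizes satisfy $h\ge m_1\ge m_2\ge\cdots$. Make each unit with $\pi_i>1/2$ a further block of size one. Put
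$$a_1=\sum_jm_j^2,\qquad a_2=\sum_{i:\pi_i>1/2}(1-\pi_i),$$
where the first sum runs over blocks of the first kind.

If unit $i$ belongs to block $j+1$ of the first kind, maximality of block $j$ gives $(m_j+1)\pi_i>1/2$. Hence $w_i\le4m_j$, and the weights in block $j+1$ sum to at most $4m_j^2$. Block 1 contributes nothing to $v$. When $\pi_i>1/2$, we have $w_i-1\le2(1-\pi_i)$. Therefore
$$v\le4a_1+2a_2.\tag{8}$$

Give all units in a block a common response, using independent fair bits for different blocks. Let $Q$ be the sum of the squared sizes of the blocks that $\mathcal S$ misses. Each block of the first kind is missed with probability at least $1/2$, so
$$\mathbb EQ\ge a_1/2+a_2\ge v/8.$$
Given the sample, its responses and the output, the bits of the missed blocks are still independent and fair. The conditional variance of $N\theta$ is thus $Q/4$. The Bayes risk, and hence the worst-case mean squared error, is at least $v/(32N^2)$.

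Finally, $h^2+v\le46N^2R^*(p)^2$ gives $R^*(p)\ge r/7$. ∎

### A.2 Proof of Lemma 3

Fix $x\in(0,1]$ and let $Y_i=I_i\psi_{w_i}(x)-x$. Then $Y_i\ge-1$ and $\mathbb Ee^{Y_i}=1$. The function $(e^u-1-u)/u^2$ is increasing, so $u^2\le e(e^u-1-u)$ for $u\ge-1$. Hence $\mathbb EY_i^2\le-e\,\mathbb EY_i$.

Write $D(x)=-\mathbb E\Psi(x)\ge0$. By (1) and $y_i^2\le y_i$,
$$\operatorname{Var}\Psi(x)\le eD(x).$$
The function $\Psi$ is concave and vanishes at $0$. Thus $D$ is convex with $D(0)=0$, and $D(x)/x\le D'(x)$.

Let $\ell=L/e$. If $\Psi(x_0)\ge L$, concavity gives $\Psi\ge\ell$ on $[x_0/e,x_0]$. This interval has measure one under $dx/x$. By Fubini's theorem and Chebyshev's inequality, the probability in the lemma is at most
$$\int_0^1\mathbb P\{\Psi(x)\ge\ell\}\frac{dx}x\le\int_0^1\frac{eD(x)}{(D(x)+\ell)^2}\frac{dx}x\le\int_0^1\frac{eD'(x)\,dx}{(D(x)+\ell)^2}\le\frac e\ell=\frac{e^2}L.\qquad∎$$

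### A.3 Proof of Theorem 3(b)

Fix $\boldsymbol y$. Setting its first $h$ responses either all to $0$ or all to $1$ gives a population with $|\theta'-\theta|\ge h/(2N)$. By (7), under $\boldsymbol y$ the interval contains both $\theta$ and $\theta'$ with probability at least
$$1-2\alpha-2^{-1/2}>0.09.$$
Its expected length is therefore at least $h/(25N)$.

Let $q=\sqrt{v/32}$. If $h>q/8$, this is already at least $r/C$. Suppose instead that $h\le q/8$, so that $v\ge2048$, and use the prior of Appendix A.1. We first show that
$$\mathbb P(Q\ge q^2)\ge1/3.\tag{9}$$
By (8), one of two cases holds.

* If $a_1\ge v/8$, consider the sum of the squared sizes of the sampled blocks of the first kind. Its mean is at most $a_1/2$. By Markov's inequality, $Q\ge a_1/4\ge q^2$ with probability at least $1/3$.
* If $a_2\ge v/4$, consider the number of missed units with $\pi_i>1/2$. It has mean $a_2$ and, by (1), variance at most $a_2$. It is at least $a_2/2\ge q^2$ with probability at least $1-4/a_2\ge1/3$.

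Conditionally on the sample, its responses and the output, $N\theta$ is a constant plus a sum of independent symmetric variables. They are bounded by $h/2$ and have total variance $Q/4$. By the Berry–Esseen theorem, the distribution function of this sum is within $h/\sqrt Q$ of the corresponding normal one. An interval of length $s$ thus contains $N\theta$ with conditional probability at most $(s+2h)/\sqrt Q$.

On the event $\{Q\ge q^2,\ N|\mathcal I|\le q/4\}$, the conditional coverage is therefore at most $1/2$. This event must have probability at most $2\alpha\le1/5$. By (9), $N|\mathcal I|>q/4$ with probability at least $2/15$. The prior mean of the expected length is at least $q/(30N)\ge r/C$. ∎

### A.4 Proof of Theorem 4

Let $p_0$ be the census of $m$ units, with all responses zero. For $1\le j\le t$, let $p_j$ take $m-j$ units with certainty, together with a simple random sample of $j$ out of $t$ further units. Give the first stratum response $0$ and the second response $1$.

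Under $p_j$ we have $N=m-j+t\in[m,m+t]$ and $\theta\ge t/(2m)$. The data are deterministic and differ from those under $p_0$ by $j$ replacements. Write $P_j$ for the output law.

For (b), the total variation distance between $P_0$ and $P_1$ is at most $2^{-1/2}$. The first paragraph of Appendix A.3 gives expected length at least $0.09\,t/(2m)\ge t/(25m)$.

For (a), an oracle can add Gaussian noise to $\hat\theta$, which gives
$$R^*(p_0)\le\frac km,\qquad R^*(p_j)\le\frac tm\Big(\frac1{\sqrt j}+\frac kj\Big).$$
Let $\Gamma=\max_{0\le j\le t}R(M,p_j)/R^*(p_j)$. We may assume $\Gamma\le\sqrt{\log t}$. For the event $A=\{M\ge t/(4m)\}$ and large $t$, Markov's inequality gives
$$P_0(A)\le16\Gamma^2k^2/t^2\le1/t.$$
Take $j=\lfloor\frac12k\sqrt{\log t}\rfloor$, which lies in $[1,t]$ for large $t$. By data processing and (P2),
$$P_j(A)\log t\le\mathrm{KL}(P_j\|P_0)+\log2\le\tfrac14\log t+\log2.$$
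Hence $P_j(A)\le1/2$, and $R(M,p_j)\ge t/(4\sqrt2\,m)$. It follows that $\Gamma\ge C^{-1}\min\{\sqrt j,\ j/k\}$, which is the claim. ∎

### A.5 Proof of Theorem 5

*Upper bound.* Use the regularizer $\min(w,c)$. Put $\kappa=5k$ and
$$\Lambda=\inf_{c>0}\{\kappa c+B_+(c)\}>0.$$
For adjacent data sets, $B'_+(c)\le B_+(c)+c$. Hence $\Lambda'\le(1+1/\kappa)\Lambda$, and by symmetry $|\log\Lambda-\log\Lambda'|\le1/\kappa$.

Let $F_\infty$ be the common value of $F(c)$ for $c\ge\max_{\mathcal S}w_i$. The intervals $\mathcal J(c)$ decrease with $c$, so $|F_\infty-F(c)|\le B_+(c)/2$. The sensitivity bound in Theorem 1 then gives
$$|F_\infty-F'_\infty|\le\inf_{c>0}\{\tfrac32c+B_+(c)\}\le\Lambda.$$

Release $(F_\infty+sZ)/N$, where $s=\kappa\Lambda$ and $Z$ has density $\frac32(1+|u|)^{-4}$. This law has mean $0$ and variance $1$. Up to a constant, the log density of $F_\infty+sZ$ at $u$ is
$$3\log s-4\log(s+|u-F_\infty|).$$
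Moving $F_\infty$ by at most $s/\kappa$ changes this by at most $4/\kappa$. Its derivative in $\log s$ lies in $[-1,3]$, so changing the scale contributes at most $3/\kappa$. The log-likelihood ratio thus lies in $[-7/\kappa,7/\kappa]$, and (P3) gives $\rho$-zCDP.

On a normalized sample, $F_\infty=N\hat\theta$. Taking $c=W/k$ shows that $\Lambda\le6W$. The release is therefore unbiased, with RMSE at most $30kW/N$.

*Lower bound.* Let $m=\min(\lceil k\rceil,n)\le2k$. Replace the $m$ heaviest records of $X$ by $m-1$ records $(0,1)$ and one record of weight $W-m+1\ge W/2$. Giving this last record response $0$ or $1$ produces adjacent normalized samples $X_0$ and $X_1$.

Let $P,P_0,P_1$ be the output laws at $X,X_0,X_1$. They are mutually absolutely continuous by (P2). Put $U=dP_1/dP_0$ and $V=dP_0/dP$. Unbiasedness and two applications of the Cauchy–Schwarz inequality give
$$\frac W{2N}\le\mathbb E_P\big[(M-\hat\theta(X))(U-1)V\big]\le\|M-\hat\theta(X)\|_{L^2(P)}\,\big\{\mathbb E_{P_0}(U-1)^4\big\}^{1/4}\big\{\mathbb E_{P_0}V^2\big\}^{1/4}.$$

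By (P2), $\mathbb E_{P_0}V^2=e^{2d_3(P_0\|P)}\le e^{6\rho m^2}\le e^{24}$. Applying zCDP to $X_0,X_1$ in both directions gives
$$\mathbb E_{P_0}U^{\pm5k}\le e^{5k(5k+1)\rho}\le e^{30}.$$
Since $k\ge1$,
$$(U-1)^4\le|\log U|^4e^{4|\log U|}\le24k^{-4}e^{5k|\log U|}.$$
Hence $\mathbb E_{P_0}(U-1)^4\le48e^{30}k^{-4}$. Substituting these bounds yields $\|M-\hat\theta(X)\|\ge kW/(CN)$. ∎
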